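# Dynamic Budget Allocation Is Nearly Minimax Optimal for Private Learning under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Wang and Zhou showed that private gradient descent with a decaying noise schedule has excess empirical risk $O(\kappa\mathcal E)$ on smooth Polyak–Łojasiewicz (PL) losses. Here $\kappa$ is the condition number and $\mathcal E$ is the optimal rate for strongly convex losses. Known lower bounds give only $\mathcal E$. We close this gap up to subpolynomial factors. In dimension $D$, with $\kappa$ at most polynomial in $D$, the minimax risk is $\min\{\kappa,D\}^{1\pm o(1)}\mathcal E$ at all sufficiently large sample sizes. Thus no private algorithm, whatever its running time, substantially beats the dynamic schedule when $\kappa\le D$, while a different schedule does better when $\kappa\gg D$. For algorithms that access the data only through the empirical loss, the lower bound already holds at polynomial sample sizes.

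## 1 Introduction

Differential privacy protects the records on which a model is trained, at a price in accuracy. When records are scarce, it matters how much of that price can be avoided by a better algorithm.

Private Gradient Descent (PGD) spends a privacy budget over many noisy steps. Hong, Wang and Zhou [6] studied how to divide the budget when the empirical loss is $M$-smooth and satisfies the PL condition with constant $\mu$. Take $N$ records with $G$-Lipschitz losses, dimension $D$, and budget $R$. Their main result (Theorem 4.4) is that exponentially decaying noise gives expected excess risk $O(\kappa\mathcal E)$, where
$$\kappa=\frac M\mu,\qquad \mathcal E=\frac{DG^2}{\mu N^2R}.$$
Their schedule minimizes one upper bound for one algorithm. Since strongly convex losses admit the rate $O(\mathcal E)$, two questions arise: 1) *Does the factor $\kappa$ belong to the algorithm or to the problem?* 2) *What utility is possible when $\kappa$ is very large?*

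Write $K=\min\{\kappa,D\}$. Our contributions are as follows.

1. We prove a lower bound of $K^{1-o(1)}\mathcal E$ for **all** private algorithms at large sample sizes. The algorithm sees the whole dataset, has unlimited computation, and only its output must be private. Private PL optimization is therefore polynomially harder than private strongly convex optimization.
2. For full-batch algorithms, the lower bound holds whenever $N\ge\sqrt{KD/R}$. This covers full-batch gradient descent and momentum with any noise schedule and any privacy analysis.
3. We allocate the budget dynamically over shrinking search regions and obtain $O(D\ln^2\kappa\cdot\mathcal E)$. This improves on [6] by a factor of order $\kappa/(D\ln^2\kappa)$, and explains why the lower bound stops growing at $\kappa\approx D$.

## 2 Related Work

**Utility upper bounds.** Wang, Ye and Xu [14] analyzed PGD under the PL condition, and [6] removed their logarithms in $N$. Lowy, Ghafelebashi and Razaviyayn [8] and Menart et al. [13] extended the rate $\tilde O(\kappa\mathcal E)$ to proximal PL and Kurdyka–Łojasiewicz losses, respectively. The factor $\kappa$ can be removed under stronger assumptions. Gopi, Lee and Liu [5] do so for strongly convex losses. Lowy, Ullman and Wright [9] do so, up to logarithms and for large $N$, when every individual loss is $M$-smooth. As in [6], we assume smoothness only of the empirical loss.

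**Lower bounds.** The bounds used in this literature come from convex instances [3, 13], and [8] notes the remaining gap of $\tilde O(\kappa)$. Yue, Fang and Lin [16] show that minimizing PL functions takes $\Omega(\kappa)$ gradient queries. Private oracles are studied in [12], and [1] argues informally that query bounds obstruct better private rates. Such arguments do not apply to an algorithm that optimizes without noise and privatizes only its answer.

| Result | Type | Excess risk |
|---|---|---|
| PGD, dynamic schedule [6] | upper | $O(\kappa\mathcal E)$ |
| Variance-reduced methods [8, 13] | upper | $\tilde O(\kappa\mathcal E)$ |
| Convex instances [3, 13] | lower | $\tilde\Omega(\mathcal E)$ |
| **This paper** | upper | $O(\min\{\kappa,D\ln^2\kappa\}\,\mathcal E)$ |
| **This paper** | lower | $\min\{\kappa,D\}^{1-o(1)}\,\mathcal E$ |

*Table 1. Bounds under the PL condition for large $N$.*

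**Techniques.** Our upper bound combines the exponential mechanism [11] with localization, as was done for convex losses in [2, 3]. It also uses a form of the path-length argument of [7]. In the lower bound, averaging along the path to a root is the standard proof that trees have property A [15]. Graphs of large girth were used for a different privacy lower bound in [10].

## 3 Private Gradient Descent

**Notations.** A dataset $(x_1,\dots,x_N)$ has empirical loss $f(\theta)=\frac1N\sum_n f(\theta;x_n)$ on $\mathbb R^D$, with minimum $f^*$. The initial point is $\theta_1=0$. The expected excess risk of an output $\hat\theta$ is $\mathrm{EER}=\mathbb Ef(\hat\theta)-f^*$. Letters $c,C$ denote positive absolute constants, and $\mathbb B^n$ is the Euclidean unit ball.

**Assumptions.** A *task* is a set of possible records with losses
$$f(\theta;x)=f_0(\theta)+l(\theta;x),$$
where $f_0$ is public and each $l(\cdot;x)$ is differentiable and $G$-Lipschitz. We allow the public term because a global PL inequality conflicts with global Lipschitz continuity of the whole loss [8, 13]. The analysis in [6] uses Lipschitz continuity only to bound gradient sensitivity, so it applies unchanged.

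**Definition 3.1.** A dataset is *admissible* if $\nabla f$ is $M$-Lipschitz, $f(\theta_1)-f^*\le\Delta$, and the PL condition $\|\nabla f\|^2\ge2\mu(f-f^*)$ holds on $\mathbb R^D$.

**Definition 3.2** ([4]). An algorithm is $\rho$-zCDP if replacing one record changes its output law by at most $\rho\alpha$ in Rényi divergence of every order $\alpha>1$.

We require $\frac R2$-zCDP on all datasets and measure utility on admissible ones. PGD iterates
$$\theta_{t+1}=\theta_t-\tfrac1M\big(\nabla f(\theta_t)+\tfrac{2G}{N}\sigma_t\xi_t\big),\qquad \xi_t\sim\mathcal N(0,I).$$
It is $\frac R2$-zCDP when $\sum_t\sigma_t^{-2}\le R$. With $\gamma=1-1/\kappa$, Theorem 4.1 of [6] gives
$$\mathrm{EER}\le\gamma^T\Delta+\frac{2DG^2}{MN^2}\sum_{t=1}^T\gamma^{T-t}\sigma_t^2 .$$
Take $\sigma_t^{-2}=R(1-\sqrt\gamma)\gamma^{(T-t)/2}$. Since $1-\sqrt\gamma\ge1/(2\kappa)$, this recovers their rate:
$$\mathrm{EER}\le\gamma^T\Delta+8\kappa\mathcal E.\tag{1}$$

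## 4 Minimax Utility of Dynamic Policies

Define
$$\mathrm{EER}^*=\sup_{\text{tasks}}\ \inf_{\frac R2\text{-zCDP algorithms}}\ \sup_{\text{admissible datasets}}\mathrm{EER}.$$
Call an algorithm *full-batch* if its output law depends on the dataset only through the function $f$. Let $\mathrm{EER}^*_{\rm fb}\ge\mathrm{EER}^*$ be the minimax risk among such algorithms.

**Theorem 4.1.** *Let $0<R\le1$, and let $K=\min\{\kappa,D\}$ exceed an absolute constant. Put*
$$K_-=K\exp\big(-C\sqrt{\ln K\,\ln\ln K}\big).$$

*(a) For every $N$,*
$$\mathrm{EER}^*\le\mathrm{EER}^*_{\rm fb}\le C\min\{\Delta,\ \kappa\mathcal E,\ D\ln^2\kappa\cdot\mathcal E\}.$$

*(b) If $N\ge\sqrt{KD/R}$, then $\mathrm{EER}^*_{\rm fb}\ge c\min\{\Delta,K_-\mathcal E\}$.*

*(c) There is a finite $N_0(K,D)$ such that, if $N\ge N_0/\sqrt R$, then $\mathrm{EER}^*\ge c\min\{\Delta,K_-\mathcal E\}$.*

The next two subsections describe the two sides. Complete proofs are in the appendix.

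### 4.1 A Schedule for Ill-Conditioned Losses

The following method spends little budget on the early, coarse searches and most of it on the last ones.

**Algorithm 1.** Set $\lambda=D\ln(9\sqrt\kappa)$ and $\Delta_j=4^j\,2^{13}\lambda^2G^2/(\mu N^2R)$. Let $J\ge0$ be least with $\Delta_J\ge\Delta$. Start at $\theta=\theta_1$, and for $j=J,\dots,1$:

1. Set $r_j=\sqrt{2\Delta_j/\mu}$, $\epsilon_j=2^{-j/2}\sqrt R$ and $\tau_j=4Gr_j/(\epsilon_jN)$.
2. Form an $r_j/(4\sqrt\kappa)$-net, of size at most $e^\lambda$, in the ball of radius $r_j$ about $\theta$.
3. Replace $\theta$ by a net point drawn with probability proportional to $e^{-f/\tau_j}$.

**Theorem 4.2.** *Algorithm 1 is $\frac R2$-zCDP. On admissible datasets, $\mathrm{EER}\le CD\ln^2(2\kappa)\,\mathcal E$.*

### 4.2 Hard Losses

Let $W$ be a symmetric stochastic matrix on a finite set $V$. Call $v,v'$ *adjacent* if $W(v,v')>0$. For $U\subseteq V$, let $\|W_U\|$ be the spectral norm of the principal submatrix on $U$. When this norm is small, the walk leaves $U$ quickly.

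**Theorem 4.3.** *Let $K\le D$ exceed an absolute constant. There are a number $B\le\exp(C\sqrt{\ln K\ln\ln K})$, an irreducible symmetric stochastic matrix $W$ on a finite set $V$, and functions $H_\varnothing$ and $(H_v)_{v\in V}$ on $\mathbb R^D$ such that, with $\eta=B^{68}/\sqrt{KD}$:*

1. *Each $H_v$ has minimum $0$, PL constant $B^{-2}$, and $KB^{-2}$-Lipschitz gradient. Also $H_v(0)\le25$.*
2. *$\|\nabla H_v-\nabla H_{v'}\|\le\eta$ for adjacent $v,v'$, and $\|\nabla H_v-\nabla H_\varnothing\|\le\eta\sqrt{KD}$ for all $v$.*
3. *For every $\theta$, the set $U(\theta)=\{v:H_v(\theta)\le1/256\}$ satisfies $\|W_{U(\theta)}\|\le1/5$.*

By item 2, a private algorithm behaves similarly on adjacent losses. By item 3, it then fails on a constant fraction of them.

*Sketch of proof.* We build losses whose near-minimizers reveal $m$ hidden bits. For a quadratic loss, flipping one bit changes the gradient by about $m^{-1/2}$. We reduce this to about $1/m$, with dimension and condition number about $m$. Each round of the construction multiplies $m$ by almost $B$.

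A round uses $B^2$ copies of the previous loss. They run in $B$ batches that share a workspace, and only their outputs are stored. A periodic clock coordinate selects the batch. Incorrect outputs push the clock forward until they are recomputed, which prevents spurious stationary points.

Next we slow the hidden state of each copy by a factor of almost $B$, so gradients change that much less per step. Because $B^2$ copies move at once, the walk still quickly leaves the set of states consistent with any fixed output. After passing to a sparse graph, all these sets induce forests. Averaging along paths in a forest then reveals a longer string of hidden bits while changing very little across each edge.

### 4.3 Discussion

**Sample efficiency.** In the ranges of $N$ covered by Theorem 4.1, reaching error $\varepsilon<c\Delta$ requires
$$N\ge K^{1/2-o(1)}\,G\sqrt{D/(\mu R\varepsilon)}.$$
For $\kappa\le D$, this matches the dynamic schedule up to $\kappa^{o(1)}$. In particular, neither momentum nor correlated noise can improve the exponent of $\kappa$.

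**Other privacy notions.** The lower bounds use only a total variation consequence of privacy. They also hold for $(\epsilon,\delta)$-DP with $R=4(\epsilon+\delta)^2\le1$.

**Limitations.** The bounds differ by $K^{o(1)}$, and by a further factor of at most $\ln^2\kappa$ when $\kappa>D$. Algorithm 1 takes exponential time. The threshold $N_0$ supplied by our proof is far larger than polynomial, so at polynomial sample sizes we prove the lower bound only for full-batch algorithms.

## 5 Conclusion

Under the PL condition, privacy costs about $\min\{\kappa,D\}$ times as much as under strong convexity. The schedule of Hong, Wang and Zhou nearly attains this rate when $\kappa\le D$, and a schedule over search radii takes over beyond that point. Whether algorithms that inspect individual records can do better at moderate sample sizes is left open.

## A Preliminaries

### A.1 Privacy

We use three facts from [4]. Parameters of zCDP add under adaptive composition. An $\epsilon$-DP algorithm is $\epsilon^2/2$-zCDP. A $\rho$-zCDP algorithm is $n^2\rho$-zCDP for changes of $n$ records. By the last fact and Pinsker's inequality,
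$$\text{changing } n_R=\lfloor R^{-1/2}\rfloor\text{ records moves the output law by at most }\tfrac12\text{ in total variation.}\tag{2}$$

Sampling from a finite set $\mathcal Y$ with probability proportional to $e^{-h/\tau}$ is $\epsilon$-DP if $h$ has sensitivity at most $\epsilon\tau/2$. The sampled value exceeds $\min h$ by more than $z$ with probability at most $|\mathcal Y|e^{-z/\tau}$ [11].

### A.2 Auxiliary Lemmas

We use five classical results.

- *Kirszbraun.* A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
- *Johnson–Lindenstrauss.* Any $J\ge2$ points of a Hilbert space map linearly into dimension $C\ln J$, with every distance multiplied by a factor in $[1/2,1]$.
- *Birkhoff.* A doubly stochastic matrix is the mean of a random permutation matrix.
- *Local lemma.* Suppose finitely many events each have probability at most $p$, and each is independent of all but $d$ of the others. If $ep(d+1)\le1$, then with positive probability none occurs.
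- *Residual finiteness.* For every $t$, the group $\langle g_1,\dots,g_m\mid g_i^2=1\rangle$ has a finite quotient in which no nonempty reduced word of length at most $t$ is trivial.

**Conventions.** From now on, $B$ is an integer exceeding an absolute constant. The symbol $Q$ denotes a quantity at most $(\ln B)^C$, which may change from line to line. An integer $m$ is *in range* if
$$B^{22}\le m\le B^{c_0\ln B/\ln\ln B},$$
where $c_0$ is a small absolute constant. The constants in $Q$ do not depend on $c_0$.

For a map $h$ between Euclidean spaces, $\nabla h$ is its Jacobian, measured in operator norm. Put $|h|_1=\max\{\sup\|h\|,\sup\|\nabla h\|\}$.

For a function $F$ on a closed convex set $\Omega$, the *slope* is
$$\operatorname{sl}F(w)=\operatorname{dist}\big(0,\nabla F(w)+N_\Omega(w)\big),$$
where $N_\Omega$ is the normal cone. The slope is 1-Lipschitz in $\nabla F(w)$, and its square is additive over the factors of a product domain. For $z\in\mathbb B^n$, the function $F(w)=\|w-z\|^2$ on $\mathbb B^n$ satisfies
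$$F(w)\le2\|w-z\|\le\operatorname{sl}F(w),\tag{3}$$
because every normal vector at $w$ has nonnegative inner product with $w-z$.

Let $\mathsf A_rg(y)$ be the average of $g$ over the ball of radius $r$ about $y\in\mathbb R^n$. Two such balls at distance $t<2r$ share a ball of radius $r-t/2$, so their uniform laws are within total variation $nt/(2r)$. Applying this to $g$ and to $\nabla g$ gives
$$\operatorname{Lip}(\mathsf A_rg)\le\tfrac nr\sup\|g\|,\qquad \operatorname{Lip}(\nabla\mathsf A_rg)\le\tfrac nr\operatorname{Lip}(g).\tag{4}$$

The first lemma re-encodes a vector so that any bounded function of it, evaluated at a slightly perturbed input, becomes smooth.

**Lemma A.1 (Encoding).** *Let $m$ be in range. There are an integer $2\le q\le\ln B$, dimensions $n_1=m$ and $n_2,\dots,n_q\le Bm$, maps $e_i:\mathbb B^{n_{i-1}}\to\mathbb B^{n_i}$, and probability measures $\nu_y$ on $\mathbb R^m$ for $y\in\mathbb B^{n_q}$, such that:*

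1. *$|e_i|_1\le8B$ and $\operatorname{Lip}(\nabla e_i)\le CB^3m$.*
2. *For Borel $g$ with $\|g\|\le1$, the map $\bar g(y)=\int g\,d\nu_y$ has $|\bar g|_1\le C$ and $\operatorname{Lip}(\nabla\bar g)\le CBm$.*
3. *If $x_i\in\mathbb B^{n_i}$ and $\|x_i-e_i(x_{i-1})\|\le1/300$ for $2\le i\le q$, then $\nu_{x_q}$ is supported within $2/B$ of $x_1$.*

*Proof.* **One encoder.** The Gaussian kernel maps $\mathbb R^n$ to unit vectors with inner products $e^{-u^2}$, where $u=4B\|x-x'\|$. Their distances lie between $\min\{u,1\}$ and $\sqrt2u$. Apply Johnson–Lindenstrauss to the origin and the image of a $1/(2400B)$-net of $\mathbb B^n$. This gives a map $e$ from the net into $\mathbb B^{n'}$, with $n'\le Cn\ln B$ and
$$\tfrac12\min\{u,1\}\le\|e(x)-e(x')\|\le2u.$$
By Kirszbraun's theorem and projection onto the ball, $e$ extends to an $8B$-Lipschitz map $\mathbb R^n\to\mathbb B^{n'}$. Call the images of net points *codewords*.

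**One decoder.** Let $d$ invert $e$ on the codewords. If codewords $a,a'$ are less than $1/2$ apart, then $\|d(a)-d(a')\|\le\|a-a'\|/(2B)$. We extend $d$ to the open $1/30$-neighborhood of the codewords while maintaining
$$\|d(y)-d(y')\|\le\|y-y'\|/B\quad\text{whenever }\|y-y'\|\le1/5.\tag{5}$$

Consider any partial extension satisfying (5), and two points of its domain at distance $s\in(1/5,2/5]$. Their nearest codewords are at most $s+1/15<1/2$ apart. Their images are therefore at distance at most
$$\frac{s+1/15}{2B}+\frac{2}{30B}\le\frac sB.$$
So the partial extension is $1/B$-Lipschitz on every ball of radius $1/5$. Kirszbraun's theorem extends it to the center of that ball, preserving (5). Zorn's lemma completes the extension.

Let $\chi$ be a 120-Lipschitz cutoff with values in $[0,1]$, equal to 1 within $1/60$ of the codewords and to 0 beyond $1/40$. A *decoding step* sends $y$ to $d(y)$ with probability $\chi(y)$, and to 0 otherwise. Its averaging operator $\mathsf Tg=\chi\cdot(g\circ d)+(1-\chi)g(0)$ satisfies
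$$\operatorname{Lip}(\mathsf Tg)\le\operatorname{Lip}(g)/B+240\sup\|g\|.\tag{6}$$
If $x\in\mathbb B^n$ and $\|y-e(x)\|\le1/100$, then $y$ is within $1/75$ of the codeword of the net point nearest $x$. The step then surely lands within $1/B$ of $x$.

**Iteration.** Take $q=\lceil\log_Bm\rceil+2$ and apply the construction $q-1$ times, starting in dimension $m$. All dimensions are at most $(C\ln B)^qm\le Bm$ when $c_0$ is small. Let $e_i$ be the encoder into dimension $n_i$, averaged at radius $1/(2400B)$. Averaging moves its values by at most $1/300$, and (4) gives item 1.

Define $\nu_y$ by
$$\int g\,d\nu_y=(\mathsf A_{1/300}\mathsf T_q\cdots\mathsf T_2\mathsf A_{1/B}\,g)(y).$$
By (4) and (6), the Lipschitz constant before the outermost average is at most $mB^{2-q}+480\le481$. Another use of (4) gives item 2.

For item 3, a point within $1/300$ of $x_i$ is within $1/100$ of the unaveraged encoding of $x_{i-1}$. It therefore decodes to within $1/B\le1/300$ of $x_{i-1}$. Induct downward from $i=q$. The last average adds at most $1/B$. ∎

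**Definition A.2.** Put $\Sigma_m=\{\pm m^{-1/2}\}^m$. A *cube cover of degree $m$* is a finite set $\Gamma$ with involutions $S\mapsto S^i$ for $i\in[m]$, and labels $\psi_S\in\Sigma_m$, such that $\psi_{S^i}$ is $\psi_S$ with its $i$th sign flipped. Its edges are the pairs $\{S,S^i\}$.

Cube covers of arbitrarily large girth exist. Take the product of $\Sigma_m$ with a finite quotient supplied by residual finiteness.

For an integer $k\ge1$, define a slow walk on $\Gamma\times[m]\times[k]$. From $(S,i,s)$ it makes one of two moves with equal probability:

- It increases $s$ by one or, if $s=k$, moves to $(S^i,i,k)$.
- It decreases $s$ by one or, if $s=1$, redraws $i$ uniformly.

Its transition matrix $W_1$ is symmetric. Extend any family $(h_S)$, including $\psi$, to these states by
$$h_{(S,i,s)}=h_S+\tfrac{s-1}{2k-1}(h_{S^i}-h_S).\tag{7}$$
One step changes $h$ by at most a $1/k$ fraction of its difference across an edge.

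Now run $n$ independent slow walks, with state set $V$ and matrix $W=W_1^{\otimes n}$. For $x\in(\operatorname{conv}\Sigma_m)^n$, define
$$\operatorname{sc}(x,v)=\frac1n\sum_{a=1}^n\langle x_a,\psi_{v_a}\rangle,\qquad U_x=\{v:\operatorname{sc}(x,v)\ge\tfrac12\}.$$
This score lies in $[-1,1]$ and changes by at most $2/(mk)$ in one step.

**Lemma A.3 (Escape).** *If $m\ge8$, then $\|W_{U_x}\|\le\exp(-n/(3072k^2))$ for every $x$.*

*Proof.* First take $n=1$. Let $v=(S,i,s)$ be uniform and let $v'$ be the next state. Let $j$ be uniform in $[m]$, and put $v^j=(S^j,i,s)$. Pairing $v$ with $v^j$ shows, for any function $p$, that
$$\mathbb E\big[\langle x,\psi_S\rangle p(v)\big]\le\tfrac12\mathbb E|p(v)-p(v^j)|.$$
Join $v$ to $v^j$ by the walk passing through
$$(S,i,1),\ (S,j,1),\ (S,j,k),\ (S^j,j,k),\ (S^j,j,1),\ (S^j,i,1).$$
Transitions have $k+1$ types: redrawing, crossing, and moving between positions $r$ and $r+1$ for $r<k$. This path uses each type at most four times. Given $s$, each of its transitions is uniform within its type, up to direction. A stationary step has each type with probability at least $1/(2k)$. Hence
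$$\mathbb E|p(v)-p(v^j)|\le8k\,\mathbb E|p(v)-p(v')|.$$

Take $p=\varphi^2$, use norms under the uniform law, and put $\mathcal D=\|\varphi\|^2-\langle\varphi,W_1\varphi\rangle$. By Cauchy–Schwarz, $\mathbb E|p(v)-p(v')|\le2\sqrt{2\mathcal D}\,\|\varphi\|$. The function $h(v)=\langle x,\psi_v\rangle$ is within $1/m\le1/8$ of $\langle x,\psi_S\rangle$. Therefore
$$\mathbb E[h\varphi^2]\le\tfrac18\|\varphi\|^2+8k\sqrt{2\mathcal D}\,\|\varphi\|\le\tfrac14\|\varphi\|^2+256k^2\mathcal D.$$
With $\beta=1/(1024k^2)$, it follows that
$$\mathbb E[e^{-2\beta h}\varphi^2]\ge(1-\tfrac\beta2)\|\varphi\|^2-\tfrac12\mathcal D\ge(1-\tfrac\beta2)\langle\varphi,W_1\varphi\rangle.$$
So the symmetric, entrywise nonnegative matrix $e^{\beta h}W_1e^{\beta h}$ has norm at most $(1-\beta/2)^{-1}\le e^{2\beta/3}$.

For general $n$, the matrix $W_{U_x}$, padded with zeros, is entrywise at most $e^{-\beta n}$ times a tensor product of $n$ such matrices. Its norm is thus at most $e^{-\beta n/3}$. ∎

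## B Proofs

### B.1 Upper Bounds

*Proof of Theorem 4.2.* In round $j$, the score $f(\cdot)-f(\theta)$ has sensitivity at most $2Gr_j/N$ on the net. So the round is $\epsilon_j$-DP. Since $\sum_j\epsilon_j^2\le R$, privacy follows.

Let $h=\sqrt{f-f^*}$. Where $h>0$, the PL condition and smoothness give $\sqrt{\mu/2}\le\|\nabla h\|\le\sqrt{M/2}$. For $a<\sqrt{\mu/2}$, a minimizer of $h(\cdot)+a\|\cdot-\theta\|$ over the search ball must therefore be a zero of $h$ or a boundary point. Letting $a\uparrow\sqrt{\mu/2}$ shows that the minimum of $h$ on the ball is at most $(h(\theta)-\sqrt{\Delta_j})_+$. Rounding to the net adds at most $\sqrt{\Delta_j}/4$.

Let $g_j$ be the excess risk before round $j$, and $g_0$ the final one. Squaring the last bound, the best net point has excess risk at most $(g_j-\Delta_j)_++\Delta_j/16$. If $Z_j$ is the additional loss from sampling, then
$$(g_{j-1}-\Delta_{j-1})_+\le(g_j-\Delta_j)_++(Z_j-3\Delta_j/16)_+.$$
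Since $\Delta_j/\tau_j=16\lambda2^{j/2}$, the last term has mean at most
$$\tau_j\exp(\lambda-3\lambda2^{j/2})\le4^j\Delta_0\exp(-2^{j/2}).$$
Summing and using $g_J\le\Delta_J$ gives $\mathbb Eg_0\le C\Delta_0$. ∎

Theorem 4.1(a) follows by taking the best of Algorithm 1, the bound (1) with large $T$, and the constant output $\theta_1$.

### B.2 Losses That Reveal Hidden Bits

A family of maps $(h_S)$ indexed by a cube cover is *$(\Lambda,m)$-regular* if, for all $S$ and $i$,
$$|h_S|_1\le\Lambda,\qquad\operatorname{Lip}(\nabla h_S)\le\Lambda m,\qquad|h_S-h_{S^i}|_1\le\Lambda/m.$$
A *domain* is a closed convex subset of a Euclidean space that contains 0 and has nonempty interior.

**Definition B.1.** An *$(m,A)$-reader* consists of

- a cube cover of degree $m$ and a domain $\Omega$ of dimension at most $AB^{20}m$,
- an $(AB^{20},m)$-regular family $F_S:\Omega\to[0,5]$, and
- a $(B^{10},m)$-regular family $\Psi_S:\Omega\to\mathbb B^m$,

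such that, throughout $\Omega$,
$$F_S\le A(\operatorname{sl}F_S+1/B),\qquad\|\Psi_S-\psi_S\|^2\le100(F_S+1/B).\tag{8}$$

A $(B^{22},1)$-reader exists. Take the cube itself, $\Omega=\mathbb B^m$, $F_S(w)=\|w-\psi_S\|^2$ and $\Psi_S(w)=w$. Then (8) follows from (3), and $|F_S-F_{S^i}|_1=4/\sqrt m\le B^{20}/m$.

The next lemma runs $BP$ copies of a reader in only $P$ workspaces.

**Lemma B.2 (Clock).** *Suppose an $(m,A)$-reader is given, with $m$ in range and $1\le A\le\sqrt B$. Let $P,k\ge1$ be integers, and let $V$ be the state set of $n=BP$ slow walks. There are a domain $\Omega'$ of dimension at most $2AB^{20}mP$, functions $F'_v:\Omega'\to[0,5]$, and probability measures $(\nu'_w)_{w\in\Omega'}$ on $\Sigma_m^n$ that do not depend on $v$, such that:*

1. *$|F'_v|_1\le QAB^{20}$ and $\operatorname{Lip}(\nabla F'_v)\le QAB^{21}m$. For adjacent $v,v'$, $|F'_v-F'_{v'}|_1\le QAB^{20}/(mk)$.*
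2. *$F'_v\le QA(\operatorname{sl}F'_v+1/B)$.*
3. *$1-\mathbb E_{x\sim\nu'_w}\operatorname{sc}(x,v)\le F'_v(w)+6/B$.*
4. *If $P=B$ and $\|g\|\le1$, then $\bar g(w)=\int g\,d\nu'_w$ has $|\bar g|_1\le B^4$ and $\operatorname{Lip}(\nabla\bar g)\le B^9m$.*

*Proof.* **One copy.** Apply Lemma A.1. On variables $x_0\in\Omega$ and $x_i\in\mathbb B^{n_i}$, define
$$L_0=F_S(x_0),\qquad L_1=\|x_1-\Psi_S(x_0)\|^2,\qquad L_i=\|x_i-e_i(x_{i-1})\|^2\quad(2\le i\le q).$$
Let $\operatorname{sgn}$ round coordinatewise to $\Sigma_m$. Measure the error of the last variable by
$$u=1-\int\langle\operatorname{sgn}\xi,\psi_S\rangle\,d\nu_{x_q}(\xi)\in[0,2].$$
Each $L_i$ takes values in $[0,5]$ and, by the product rule, is $(CAB^{20},m)$-regular. The family $u$ is $(CB,m)$-regular by Lemma A.1(2), since crossing an edge changes its integrand by at most $2/m$.

Extend these families by (7). For an absolute constant $C_1$, we claim that
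$$L_i\le A(\operatorname{sl}_{x_i}L_i+3/B),\qquad u\le C_1\Big(\sum_{i=0}^qL_i+1/B\Big).\tag{9}$$

At vertices, the first inequality holds with $1/B$ in place of $3/B$, by (3) and (8). Interpolation changes values and gradients by at most $CAB^{20}/m\le1/B$, which gives the stated form.

The second inequality is linear, so it suffices to check it at vertices. It is immediate if some $L_i$ with $i\ge2$ exceeds $300^{-2}$. Otherwise Lemma A.1(3) applies. Since $1-\langle\operatorname{sgn}\xi,\psi_S\rangle\le2\|\xi-\psi_S\|^2$, we obtain
$$u\le6\big(4/B^2+L_1+100(L_0+1/B)\big).$$

**Weights.** Let $\omega(s)$ equal 0 for $s\le0$, $3s^2-2s^3$ on $[0,1]$, and 1 for $s\ge1$. Put $\zeta=(B^\omega-1)/(B-1)$, so that $0\le\zeta'\le Q(\zeta+1/B)$. For $s\in[0,B]$, write $\sigma=(q+2)s$ and set
$$a_i(s)=2C_1\,\zeta(\sigma-i)\big(1-\omega(\sigma-q-1)\big)\qquad(0\le i\le q),$$
$$b(s)=\omega(\sigma-q-1)\Big(2-\frac1B\int_0^s\omega(r-1)\,dr\Big)\omega(B-s).$$
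Extend these with period $B$. They are $C^1$, and their values, their derivatives and the Lipschitz constants of their derivatives are at most $Q$. They behave as follows.

- For $\sigma\in[i,i+1]$ with $i\le q$, only $a_i$ changes. The weight $b$ and all $a_{i'}$ with $i'>i$ vanish.
- For $\sigma\in[q+1,q+2]$, we have $b'\ge0$ and $a_i'=-C_1b'$ for all $i$.
- For $s\in[1,B]$, all $a_i$ vanish and $b'\le0$. On $[2,B-1]$, moreover, $b\ge1$ and $b'=-1/B$.

**The function.** Introduce a clock $t\in\mathbb R$. For each $p\in[P]$, introduce a block $w_p$ consisting of a workspace $(x_{0,p},\dots,x_{q-1,p})$ and storage variables $y_{1,p},\dots,y_{B,p}\in\mathbb B^{n_q}$. Let $\Omega'$ be the resulting product domain. Its dimension is at most $1+P(AB^{20}m+(q+B)Bm)\le2AB^{20}mP$. For now, give it the squared norm $t^2+\frac1P\sum_p\|w_p\|^2$.

Index the walks by $(j,p)\in[B]\times[P]$. Let $L_i^{j,p}$ and $u^{j,p}$ be the functions above at state $v_{j,p}$, evaluated on workspace $p$ with $x_q=y_{j,p}$. Define
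$$\Phi_v=\frac1P\sum_{p=1}^P\sum_{j=1}^B\Big[b(t-j)\,u^{j,p}+\sum_{i=0}^qa_i(t-j)\,L_i^{j,p}\Big].$$
At each time, at most one index $j$ has nonzero weights $a_i$. The product rule and (7) therefore give, for adjacent $v,v'$,
$$|\Phi_v|_1\le QAB^{20},\quad\operatorname{Lip}(\nabla\Phi_v)\le QAB^{20}m,\quad|\Phi_v-\Phi_{v'}|_1\le\frac{QAB^{20}}{mk}.\tag{10}$$
Indeed, these bounds hold for each $p$ separately, and averaging preserves them in our norm.

**The slope.** Let $\bar u$ be the mean of all $u^{j,p}$. Suppose $t\in[j,j+1)$ modulo $B$. All but at most three indices $j'$ have $t-j'\in[2,B-1]$ modulo $B$. So the indices other than $j$ contribute at most $-\bar u+6/B$ to $\partial_t\Phi_v$. For index $j$, with $\sigma=(q+2)(t-j)$, there are two cases.

If $\sigma\in[i,i+1]$ with $i\le q$, the only term depending on the $i$th variable of copy $(j,p)$ is $a_iL_i^{j,p}$. Hence
$$\operatorname{sl}\Phi_v\ge a_i\Big(\frac1P\sum_p(\operatorname{sl}_{x_i}L_i^{j,p})^2\Big)^{1/2}\ge\frac{a_i}P\sum_p\operatorname{sl}_{x_i}L_i^{j,p}.$$
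Using $a_i'\le Q(a_i+1/B)$, the first inequality of (9), and $L_i\le5$, the contribution is
$$\frac{a_i'}P\sum_pL_i^{j,p}\le QA(\operatorname{sl}\Phi_v+1/B).$$

If $\sigma\in[q+1,q+2]$, the contribution is $\frac{b'}P\sum_p\big(u^{j,p}-C_1\sum_iL_i^{j,p}\big)$. This is at most $Q/B$ by the second inequality of (9).

The clock is unconstrained, so $\partial_t\Phi_v\ge-\operatorname{sl}\Phi_v$. In both cases we conclude that
$$\bar u\le QA(\operatorname{sl}\Phi_v+1/B).\tag{11}$$

**Rescaling.** Set $F'_v=\Phi_v/B$ and divide the norm on $\Omega'$ by $B$. Gradient norms and slopes are unchanged, while the Lipschitz constant of the gradient is multiplied by $B$. So (10) gives item 1. The weights also give
$$\bar u-6/B\le F'_v\le2\bar u+Q/B\le5.\tag{12}$$
Together with (11), this proves item 2.

Let $\nu'_w$ be the law of $(\operatorname{sgn}\xi_{j,p})_{j,p}$ for independent $\xi_{j,p}\sim\nu_{y_{j,p}}$. The left side of item 3 equals $\bar u$, so (12) proves that item.

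Finally let $P=B$. A unit displacement of $w$ moves each of the $B^2$ storage variables by at most $B^{3/2}$. By Lemma A.1(2), the derivative of $\bar g$ in one such variable is bounded by $C$ and is $CBm$-Lipschitz in that variable. Applying the lemma twice shows that it is $C$-Lipschitz in each other variable. Summing gives $|\bar g|_1\le CB^{7/2}$ and $\operatorname{Lip}(\nabla\bar g)\le CB^8m$, which proves item 4. ∎

**Lemma B.3 (Growth).** *Let $k=\lfloor B/\ln^2B\rfloor$, and suppose $m$ and $m'=km$ are in range. If an $(m,A)$-reader exists with $1\le A\le\sqrt B$, then an $(m',QA)$-reader exists.*

*Proof.* Apply Lemma B.2 with $P=B$, so that $n=B^2$. Since $\ln m'\le\ln^2B$, Lemma A.3 gives
$$\|W_{U_x}\|\le\exp(-\ln^4B/3072)\le1/(2m').$$

**A cover in which each $U_x$ induces a forest.** Let $\Gamma_0$ be a cube cover of degree $m'$ and girth greater than $t$, where $t$ is chosen below. Orient its edges. Assign to them independent random permutations of $V$, each with mean matrix $W$. Define a cube cover on $\Gamma'=\Gamma_0\times V$ by applying the permutation when an edge is traversed forward, and its inverse when it is traversed backward. The labels $\psi'$ are inherited from $\Gamma_0$. Adjacent vertices of $\Gamma'$ have adjacent $V$-coordinates.

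Call a path of $t$ edges in $\Gamma_0$ *bad* if one of its lifts has all its $V$-coordinates in a single $U_x$ with $x\in\Sigma_m^n$. Because $W$ is symmetric, the $V$-coordinates along each lift form a Markov chain with matrix $W$. Summing over $x$ and the starting state, a path is bad with probability at most
$$2^{mn}\,|V|\,(2m')^{-t}.$$
It shares an edge with at most $t^2(m')^t$ paths, including itself. For large $t$, the local lemma gives an assignment with no bad path.

Fix this assignment. A cycle in $\Gamma'$ projects to a closed nonbacktracking walk in $\Gamma_0$. It therefore has more than $t$ edges and contains the lift of a path of $t$ edges. Consequently $\Gamma_0\times U_x$ induces a forest for each $x\in\Sigma_m^n$.

**Reading the new labels.** Root every tree of this forest. Let $\pi_x$ be the parent map, which fixes roots. Put $J=\lceil m'/B\rceil$ and $\chi(s)=\min\{1,(4s-2)_+\}$. For $S=(S_0,v)\in\Gamma'$, define
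$$g_S(x)=\chi(\operatorname{sc}(x,v))\cdot\frac1J\sum_{j=0}^{J-1}\psi'_{\pi_x^j(S)}\in\mathbb B^{m'},$$
with $g_S(x)=0$ if $v\notin U_x$.

Across any edge, the cutoff changes by at most $8/m'$. If both endpoints lie in the forest, one is the parent of the other, so their averages differ by at most $2/J$. If an endpoint lies outside the forest, its cutoff is zero. In all cases,
$$\|g_S(x)-g_{S^i}(x)\|\le(2B+8)/m'\le3B/m'.\tag{13}$$

When the score is at least $3/4$, the cutoff is 1. Each label in the average differs from $\psi'_S$ in at most $J-1$ signs, so $\|g_S(x)-\psi'_S\|^2\le4/B$. For smaller scores, this squared distance is at most 4. Thus
$$\|g_S(x)-\psi'_S\|^2\le16(1-\operatorname{sc}(x,v))+4/B.\tag{14}$$

Give $S=(S_0,v)$ the loss $F'_v$ and the output map $\Psi'_S(w)=\int g_S\,d\nu'_w$. By (13) and Lemma B.2(4), $\Psi'$ is $(B^{10},m')$-regular. Jensen's inequality, (14) and Lemma B.2(3) give
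$$\|\Psi'_S-\psi'_S\|^2\le16F'_v+100/B.$$
The remaining requirements follow from Lemma B.2, since $Bm\le Qm'$. ∎

### B.3 The Hard Family

*Proof of Theorem 4.3.* **Parameters.** Take $B=\lceil\exp(C\sqrt{\ln K\ln\ln K})\rceil$ with $C$ large in terms of $c_0$. For large $K$,
$$B^{48}\le K\le B^{c_0\ln B/\ln\ln B}.$$
Start with the $(B^{22},1)$-reader, and apply Lemma B.3 as long as the new degree is at most $K/B^{26}$. Each application multiplies the degree by a factor between $\sqrt B$ and $B$. There are thus at most $2c_0\ln B/\ln\ln B$ applications, and $A\le\sqrt B$ throughout if $c_0$ is small. The final degree satisfies
$$K/B^{27}\le m\le K/B^{26}.$$

Apply Lemma B.2 once more, with $P=\lfloor D/(B^{21}m)\rfloor$ and $k=\lceil\sqrt P\rceil$. The domain $\Omega'$ has dimension at most $D$, and
$$(mk)^2\ge mD/B^{22}\ge KD/B^{49}.$$
Since $QA\le B/16$, for adjacent $v,v'$ we have
$$|F'_v|_1\le B^{21},\qquad\operatorname{Lip}(\nabla F'_v)\le B^{22}m,\qquad|F'_v-F'_{v'}|_1\le B^{21}/(mk).$$
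Moreover, $\operatorname{sl}F'_v\ge1/B$ wherever $F'_v\ge1/8$. Since $k^2\le4P$, Lemma A.3 gives $\|W_{U_x}\|\le e^{-B/12288}\le1/5$.

**Flattening.** Put $T_v=(F'_v-1/8)_+^2\le25$. Then
$$\operatorname{sl}T_v\ge\frac{2\sqrt{T_v}}B,\qquad\|\nabla T_v\|\le10B^{21},\qquad\|\nabla T_v-\nabla T_{v'}\|\le\frac{3B^{42}}{mk}.$$
Also, $\nabla T_v$ is Lipschitz with constant $2B^{42}+10B^{22}m\le M_0:=B^{23}m$.

The function $T_v$ attains zero. Indeed, at a minimizer of $F'_v+a\|w\|^2$ on $\Omega'$, the slope of $F'_v$ is at most $2a\|w\|\le2\sqrt{5a}$. This is less than $1/B$ for small $a>0$.

**Removing the constraint.** Take the Moreau envelopes
$$H_v(\theta)=\min_{w\in\Omega'}\big\{T_v(w)+M_0\|\theta-w\|^2\big\},\qquad H_\varnothing(\theta)=M_0\operatorname{dist}(\theta,\Omega')^2.$$
Then $\min H_v=0$ and $H_v(0)\le25$.

The inner problem is $M_0$-strongly convex. Its minimizer $w_v(\theta)$ therefore moves by at most $\delta/M_0$ when the gradient of its objective is perturbed by at most $\delta$. As $\nabla H_v=2M_0(\theta-w_v)$, it follows that
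$$\operatorname{Lip}(\nabla H_v)\le6M_0\le KB^{-2},$$
$$\|\nabla H_v-\nabla H_{v'}\|\le\frac{6B^{42}}{mk}\le\eta,\qquad\|\nabla H_v-\nabla H_\varnothing\|\le20B^{21}\le\eta\sqrt{KD}.$$
Optimality gives $\nabla H_v\in\nabla T_v(w_v)+N_{\Omega'}(w_v)$, so $\|\nabla H_v\|\ge\operatorname{sl}T_v(w_v)$. Hence
$$H_v=T_v(w_v)+\frac{\|\nabla H_v\|^2}{4M_0}\le\frac{B^2}2\|\nabla H_v\|^2.$$
This proves items 1 and 2.

**Near-minimizers.** Fix $\theta$. Let $w$ be its projection onto $\Omega'$, and let $x$ be the mean of $\nu'_w$. Neither depends on $v$. If $H_v(\theta)\le1/256$, then
$$F'_v(w_v)\le\frac3{16},\qquad\|w-w_v\|\le\|\theta-w_v\|\le\frac1{16\sqrt{M_0}}.$$
Since $\sqrt{M_0}\ge B^{21}$, we get $F'_v(w)\le1/4$. Lemma B.2(3) then gives $v\in U_x$. Thus $U(\theta)\subseteq U_x$, which proves item 3.

Finally, restrict $V$ to a connected component and add unused coordinates to reach dimension $D$. Both operations preserve all three items. ∎

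### B.4 Lower Bounds

*Proof of Theorem 4.1(b) and (c).* **Scaling.** Take the family of Theorem 4.3. With $n_R$ as in (2), set
$$a=\min\Big\{\frac\Delta{25},\ \frac{G^2n_R^2}{4\mu N^2B^2\eta^2}\Big\},\qquad f_v(\theta)=aH_v\big(B\sqrt{\mu/a}\;\theta\big).$$
Define the public term $f_0$ from $H_\varnothing$ in the same way. Each $f_v$ has minimum 0, PL constant $\mu$, smoothness $K\mu\le M$, and initial gap at most $\Delta$. For $N\ge\sqrt{KD/R}$ and adjacent $v,v'$,
$$\operatorname{Lip}(f_v-f_0)\le\frac G2,\qquad\operatorname{Lip}\Big(\frac N{n_R}(f_{v'}-f_v)\Big)\le\frac G2.$$
So the losses $f_u$ and $f_u+\frac N{n_R}(f_{v'}-f_v)$, for $u\in V$ and adjacent $v,v'$, form a task with finitely many records.

**A testing bound.** Suppose $(\mathsf Q_v)_{v\in V}$ are output laws within total variation $3/5$ of each other at adjacent states. Let $p_v$ be their densities with respect to a common measure. Let $\varepsilon$ be the average over $v$ of $\mathsf Q_v(f_v>a/256)$.

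Put $I_v(\theta)=\mathbf 1\{f_v(\theta)\le a/256\}$ and $\varphi_\theta(v)=I_v(\theta)\sqrt{p_v(\theta)}$. For a stationary step $(v,v')$, Theorem 4.3(3) gives
$$\int\mathbb E[\varphi_\theta(v)\varphi_\theta(v')]\le\frac15\int\mathbb E[\varphi_\theta(v)^2]\le\frac15.$$
On the other hand, pointwise,
$$\varphi_\theta(v)\varphi_\theta(v')\ge\min\{p_v,p_{v'}\}-p_v(1-I_v)-p_{v'}(1-I_{v'}).$$
The same integral is therefore at least $2/5-2\varepsilon$, so $\varepsilon\ge1/10$. Using $n_R\ge1/(2\sqrt R)$, some $v$ satisfies
$$\mathbb E_{\mathsf Q_v}f_v\ge\frac a{2560}\ge c\min\Big\{\Delta,\frac{K\mathcal E}{B^{138}}\Big\}\ge c\min\{\Delta,K_-\mathcal E\}.\tag{15}$$
It remains to obtain such laws from a private algorithm.

**Full-batch algorithms.** Let $\mathsf Q_v$ be the output law when the empirical loss is $f_v$. Start with $N$ records of loss $f_v$, and replace $n_R$ of them by $f_v+\frac N{n_R}(f_{v'}-f_v)$. The empirical loss becomes $f_{v'}$. By (2), adjacent laws are within total variation $1/2$, and (15) proves (b).

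**Arbitrary algorithms.** Now the algorithm also sees how $f_v$ is split into records, so we randomize the split. Let $E$ be the set of edges between distinct adjacent states, each given an orientation. Fix a root $o$ and a spanning tree. For $e=(v,v')$, put $h_e=f_{v'}-f_v$. Every integer unit flow $z$ from $o$ to $v$ satisfies
$$\sum_ez_eh_e=f_v-f_o.$$

Let $Z=10|E|+2$ and $N_0=\max\{\sqrt{KD},Z|E|\}$. If $N\ge N_0/\sqrt R$, we can reserve $n_RZ$ dataset positions for each edge. Encode a flow with all $|z_e|\le Z$ as follows. The first $n_R|z_e|$ positions of edge $e$ hold the loss
$$f_o+\operatorname{sign}(z_e)\frac N{n_R}h_e,$$
and all other positions hold $f_o$. The empirical loss is exactly $f_v$. Increasing one coordinate of $z$ by one changes $n_R$ records.

Let $z(v)$ be the tree path from $o$ to $v$ plus a random combination of the fundamental cycles, with independent coefficients uniform on $\{1,\dots,10\}$. Its coordinates have magnitude at most $Z-1$. Let $\mathsf Q_v$ be the output law on the dataset encoding $z(v)$.

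For a tree edge $e=(v,v')$, the flows $z(v)+\mathbf 1_e$ and $z(v')$ have the same law. For any other edge, their laws differ by a unit shift of one cycle coefficient, and so are at total variation distance $1/10$. By (2), adjacent output laws are within $1/2+1/10=3/5$.

Thus (15) holds for some $v$. At least one dataset in the support of $z(v)$ then has that much expected excess risk, and it is admissible. This proves (c). ∎
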